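# Necessary and Sufficient Conditions for the Smooth Bootstrap of Mean Integrated Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the square integrable densities $f$ on the line at which the smooth bootstrap estimates the MISE curve $h\mapsto M_n(h)$ of a kernel density estimator with vanishing relative error. The kernel is symmetric and of finite order $s$, and its Fourier transform equals one only at the origin. The bootstrap uses the same smoothing for every $h$.

Let $\phi$ be the characteristic function of $f$, and fix an auxiliary kernel satisfying a mild decay condition. A suitable auxiliary bandwidth exists if and only if one of two conditions holds. Either $\int_0^T t^{2s}|\phi(t)|^2dt$ is slowly varying, or, for some $1<\alpha\le2$, $\int_T^\infty|\phi(t)|^2dt$ is regularly varying with index $1-\alpha$ and the symmetrized auxiliary kernel is a Linnik density of index $\alpha$. A single data-driven bootstrap is valid in all these cases. If the Sobolev index of $f$ lies strictly between $1/2$ and $s$, then no unimodal smoothing works, even if its shape depends on the data.

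We also obtain the corresponding condition for arbitrary estimators. Let $B(h)$ be the integrated squared bias at $f$. Some estimator is valid at every density with bias of this order if and only if $B(h^2)=o(B(h))$ as $h\to0$.

**Keywords and Phrases:** Kernel density estimator, MISE, smooth bootstrap, regular variation, Linnik distribution, risk estimation.

**AMS Subject Classification:** 62G07, 62G09, 62G20.

## 1 Introduction

Let $X_1,X_2,\ldots,X_n$ be i.i.d. with a square integrable density $f$. For a kernel $K$ and a bandwidth $h>0$, the *kernel density estimator* and its *mean integrated squared error (MISE)* are

$$K_{n,h}(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big),\qquad M_n(h)=M_n(h;f)=\int E[K_{n,h}(y)-f(y)]^2dy .$$

We write $B(h)=B_f(h)=\int[EK_{n,h}(y)-f(y)]^2dy$ for the integrated squared bias.

The *smooth bootstrap* resamples by drawing an observation at random and adding independent noise with some density $k_n$. The resulting estimator of the MISE curve is

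$$M_n^*(h)=M_n(h;f_n^*),\qquad f_n^*(y)=\frac1n\sum_{i=1}^nk_n(y-X_i).$$

The standard choice is $k_n(y)=\lambda_n^{-1}K^0(y/\lambda_n)$, with an *auxiliary kernel* $K^0$ and an *auxiliary bandwidth* $\lambda_n$. Estimators of this type go back to Taylor (1989) and Faraway and Jhun (1990). Their theory was developed by Hall, Marron and Park (1992), Cao (1993) and Delaigle and Gijbels (2004), among others.

Bose and Dutta [2] argued that the whole curve is of interest, and that $K^0$ and $\lambda_n$ should be chosen separately from $K$ and $h$. They studied the relative error $M_n^*/M_n-1$ for general kernels of order $s$ and densities with more than $s$ derivatives. In their simulations with normal mixtures, the accuracy of $M_n^*$ depended little on the structure of $f$.

This raises a basic question. The bootstrap uses the exact MISE formula, which involves no derivatives. Its attraction is that it might remain accurate where the asymptotic expansion of $M_n$ is not (see Marron and Wand (1992)). Yet the validity results cited above assume enough smoothness for that expansion to hold. For which densities is the smooth bootstrap actually valid? Giné and Zinn (1989) answered the analogous question for the bootstrap of the mean. We know of no such answer for the MISE.

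Section 2 gives the answer (Theorem 1). There are exactly two cases. In the first, a truncated moment of $|\phi|^2$ is slowly varying, and every auxiliary kernel works. In the second, $f$ is very rough, and the modulus of the Fourier transform of $K^0$ is determined up to scale. For example, at the uniform density normal noise fails for every choice of $\lambda_n$, while exponential noise succeeds. Theorem 2 shows that between the two cases lies a range of smoothness in which no unimodal noise works. Theorem 3 identifies the much weaker condition under which the curve can be estimated by some method.

In Section 3 we construct a data-driven bootstrap that is valid in both cases of Theorem 1. Section 4 contains examples, and Section 5 the proofs.

## 2 Main results

We write $\phi_g(t)=\int e^{itx}g(x)dx$, $\phi=\phi_f$ and $\kappa=\phi_K$. The empirical characteristic function is $\phi_n$. Integrals over a frequency variable are over $(0,\infty)$ unless limits are shown. The notation $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$.

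**Assumption A.** (On the density.) $f$ is square integrable.

**Assumption B.** (On the kernel.)

(i) $K$ is symmetric, integrable and square integrable, and $\int K=1$.

(ii) For an even $s\ge2$, $\int|x^sK(x)|dx<\infty$, the moments of $K$ of orders $1,\ldots,s-1$ vanish, and the moment of order $s$ does not.

(iii) $\kappa(u)\ne1$ for $u\neq0$.

**Assumption C.** (On the auxiliary kernel.) $K^0$ is a probability density, and $q^0=|\phi_{K^0}|^2$ satisfies $q^0(u)=O(u^{-1-\delta})$ as $u\to\infty$, for some $\delta>0$.

**Remark 1** (i) Assumption B(iii) holds for every probability density and for the Gaussian-based kernels of all orders. Assumption C holds for every density of bounded variation, and for the auxiliary kernels of [2].

(ii) In a general smooth bootstrap, $k_n$ is any square integrable density. It may depend on the sample and even on $f$, but *not on $h$*. Thus one resampling distribution has to produce the curve. Rules such as Taylor's $\lambda_n=h$ are not covered.

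Put $r=2s$, $S=|\phi|^2$ and $\omega(u)=\min(u^r,1)$. Define

$$\tau(T)=\int_T^\infty S(t)dt,\qquad L(T)=\int_0^Tt^rS(t)dt,$$

$$G(T)=\int\omega(t/T)S(t)dt=T^{-r}L(T)+\tau(T).$$

With $w=(1-\kappa)^2$, Parseval's identity gives

$$\pi M_n(h)=\int w(ht)S(t)dt+\frac1n\int\kappa^2(ht)\{1-S(t)\}dt .\tag{1}$$

The first term is $\pi B(h)$. By Assumption B, $w/\omega$ extends to a positive continuous function on $[0,\infty]$, with some value $c_K$ at $0$ and value $1$ at $\infty$. Hence $B(h)\asymp G(1/h)$.

Let $T_n$ be the unique solution of $G(T)=T/n$, and put $m_n=T_n/n$. Then $T_n\to\infty$ and $m_n\to0$. By (1),

$$\Big|M_n(h)-B(h)-\frac{\|K\|_2^2}{nh}\Big|\le\frac{\|K\|_1^2\|f\|_2^2}{n}.\tag{2}$$

Since $1/n=o(m_n)$, we have for large $n$, uniformly in $h>0$,

$$M_n(h)\asymp G(1/h)+\frac1{nh}\ge m_n .\tag{3}$$

So the bandwidth $1/T_n$ balances bias and variance, and attains the optimal order of MISE.

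An estimator $\hat M_n(\cdot)$ is called *valid at $f$* if

$$\sup_{h>0}\Big|\frac{\hat M_n(h)}{M_n(h)}-1\Big|\xrightarrow{P}0 .$$

It is called *weakly valid at $f$* if $\hat M_n(h_n)/M_n(h_n)\xrightarrow{P}1$ for every nonrandom sequence $h_n\asymp1/T_n$.

**Theorem 1** *Let Assumptions A–C hold, and let $k_n=\lambda_n^{-1}K^0(\cdot/\lambda_n)$. The following are equivalent.*

*(a) $M_n^*$ is valid at $f$ for some nonrandom sequence $\lambda_n$.*

*(b) $M_n^*$ is weakly valid at $f$ for some, possibly data-dependent, sequence $\lambda_n$.*

*(c) One of the following two conditions holds.*

* *(I) $L$ is slowly varying at infinity.*
* *(II) For some $\alpha\in(1,2]$ and $\gamma>0$, $\tau$ is regularly varying at infinity with index $1-\alpha$, and*

$$|\phi_{K^0}(u)|^2=\frac1{1+\gamma|u|^\alpha}\quad\text{for all }u.\tag{4}$$

*Under (c), the sequence in (a) can be chosen so that $E\sup_{h>0}[M_n^*(h)/M_n(h)-1]^2\to0$.*

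**Remark 2** (i) Condition (I) holds whenever $f$ has a square integrable weak derivative of order $s$. Under (I), the spectrum above $\eta/h$ contributes negligibly to $B(h)$ for each $\eta>0$ (see Lemma 4). Therefore $B(h)\sim\pi^{-1}c_Kh^{2s}L(1/h)$. This is the classical expansion, with a slowly varying function in place of $\int(f^{(s)})^2$. So with the normal auxiliary kernel, the bootstrap can be valid only where that expansion already holds.

(ii) The right side of (4) is the characteristic function of a Linnik, or symmetric geometric stable, law (see Klebanov, Maniya and Melamed (1984)). For $\alpha=2$, the exponential density satisfies (4). For every $\alpha\in(1,2]$, so does the density $K^0_\alpha$ with characteristic function $(1+|u|^\alpha)^{-1/2}$. This is the density of $\Gamma^{1/\alpha}Y$, where $\Gamma$ is gamma with shape $1/2$ and $Y$ is independent with characteristic function $e^{-|u|^\alpha}$. It is a scale mixture of centred normal densities, and hence unimodal.

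(iii) The origin of (4) is as follows. Put $q_n=|\phi_{k_n}|^2$. The bootstrap replaces $S$ in (1) by $q_n|\phi_n|^2$, which behaves like $q_n(S+1/n)$. Unless $S$ is negligible at frequencies of order $T_n$, we need $q_n\approx nS/(1+nS)$ there. Rescaling one function can achieve this for all $n$ only if $S$ behaves like a power.

It is natural to try to enlarge the range of validity by letting the shape of the noise vary. The next theorem limits what can be gained. Define the *Sobolev index*

$$\beta(f)=\sup\Big\{\beta\ge0:\int t^{2\beta}S(t)dt<\infty\Big\}.$$

**Theorem 2** *Let Assumptions A and B hold.*

*(i) Suppose a smooth bootstrap with unimodal, possibly data-dependent, noise densities $k_n$ is weakly valid at $f$. Then either (I) holds, or $\tau>0$ and $\liminf_{T\to\infty}\tau(2T)/\tau(T)\ge1/2$. In particular, no such bootstrap is weakly valid if $1/2<\beta(f)<s$.*

*(ii) Suppose $S(t)\asymp t^{-\alpha}$ as $t\to\infty$, where $2<\alpha<2s+1$. Then no smooth bootstrap is weakly valid at $f$, whether or not its noise is unimodal.*

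Section 4 shows that both ends of the interval $(1/2,s)$ are sharp.

We next ask when the curve can be estimated by any method. At a single known density this is trivial. We therefore consider all densities with a prescribed order of bias.

**Theorem 3** *Let $K$ satisfy Assumption B, and let $f_0$ be a square integrable density.*

*(i) Suppose that*

$$B_{f_0}(h^2)=o\big(B_{f_0}(h)\big)\quad\text{as }h\to0.\tag{5}$$

*Then there is an estimator that is valid at every square integrable density $f$ with $B_f(h)\asymp B_{f_0}(h)$ as $h\to0$.*

*(ii) Suppose that (5) fails, and let $\epsilon>0$. Then no estimator is weakly valid at every square integrable density $f$ with $\sup_{h>0}|B_f(h)/B_{f_0}(h)-1|\le\epsilon$.*

**Comparison with earlier results.**

(i) **Bootstrap of the mean.** Giné and Zinn (1989) showed that the bootstrap central limit theorem for the mean holds in probability exactly in the domain of attraction of the normal law. That domain is characterized by slow variation of the truncated second moment. Condition (I) is the analogous condition for the measure $S(t)dt$ and the exponent $2s$.

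(ii) **Nonsmooth densities.** The MISE of densities with jumps or kinks was expanded by van Eeden (1985) and Cline and Hart (1991). Van Es and Hoogstrate (1994) studied estimators of integrated squared derivatives in such cases. Recently Kabgani and Lotfian (2026) proved consistency of a plug-in rule for bounded densities with a square integrable weak second derivative. For $s=2$, those densities satisfy (I).

(iii) **Optimal filters.** The ratio $nS/(1+nS)$ is essentially the Fourier transform of the optimal kernel of Watson and Leadbetter (1963). The bootstrap needs its square root. A similar square root appears in the ensemble estimators of Louis (1984).

(iv) **Risk estimation.** Cross-validation selects an asymptotically optimal bandwidth for every bounded density (Stone (1984)), but it estimates $M_n(h)-\int f^2$. Recovering the level of the curve requires a quadratic functional, as in Bickel and Ritov (1988) and Robins and van der Vaart (2006). The closest relative of (5) is the self-similarity condition of Nickl and Szabó (2016) for adaptive confidence balls in the Gaussian sequence model. Its critical case also compares a frequency with its square. Theorem 3 gives an exact condition for every bias function, without reference to a Sobolev scale.

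## 3 Implementing the smooth bootstrap

The auxiliary bandwidth in Theorem 1 depends on $f$, and in case (II) so does the auxiliary kernel. We choose both by matching $M_n^*$ to a direct estimate of the curve. Like the criterion of Chiu (1991), this estimate uses $|\phi_n|^2-1/n$ up to a data-driven frequency.

Fix a function $U$ on $[1,\infty)$ with $T\le U(T)=o(T^2)$. Put

$$\hat G(T)=\int_0^{U(T)}\omega(t/T)\Big\{|\phi_n(t)|^2-\frac1n\Big\}dt .$$

Let $\hat T$ be the first $T\in\{1,2,4,\ldots\}$ with $\hat G(T)\le T/n$ or $T\ge n$. Define

$$\tilde\tau(t)=\int_t^\infty 1\{y\le U(\hat T)\}\Big\{|\phi_n(y)|^2-\frac1n\Big\}dy,\qquad \hat\tau(t)=\max\Big\{0,\min_{0\le y\le t}\tilde\tau(y)\Big\}.$$

Then $\hat\tau(t)=\hat\mu(t,\infty)$ for a finite positive measure $\hat\mu$ on $(0,\infty)$. The *direct estimator* is

$$\hat M_n(h)=\frac1\pi\int w(ht)\hat\mu(dt)+\frac{\|K\|_2^2}{nh}.\tag{6}$$

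Let $M_n^*(h;\alpha,\lambda)$ be the smooth bootstrap estimator with auxiliary kernel $K^0_\alpha$ and auxiliary bandwidth $\lambda$. Put

$$\Delta_n(\alpha,\lambda)=\sup_{h>0}\Big|\frac{M_n^*(h;\alpha,\lambda)}{\hat M_n(h)}-1\Big|.$$

Enumerate the rational pairs in $(1,2]\times(0,\infty)$. Let $(\hat\alpha,\hat\lambda)$ be the first pair at which $\Delta_n$ is at most $1/n$ plus its infimum over these pairs.

**Theorem 4** *Let Assumptions A and B hold.*

*(i) $\hat M_n$ is valid at every $f$ for which*

$$\tau(U(T))=o(G(T))\quad\text{as }T\to\infty.\tag{7}$$

*(ii) Let $U(T)=T^2/\log(eT)$. Then $M_n^*(\cdot\,;\hat\alpha,\hat\lambda)$ is valid at every $f$ for which the conditions of Theorem 1 hold with some $K^0$ satisfying Assumption C.*

**Remark 3** For the function $U$ in (ii), condition (7) holds whenever $\tau$ is regularly varying with a negative index. It also holds whenever $\beta(f)>s/2$. In that case $\tau(U(T))=o(T^{-r})$, whereas $G(T)\ge G(1)T^{-r}$ for $T\ge1$.

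## 4 Examples

(i) **Jumps.** Let $f$ be absolutely continuous, with integrable derivative, apart from finitely many jumps. Let $J>0$ be the sum of the squared jump sizes. Integration by parts gives $\tau(T)\sim J/T$, so (I) fails. The normal auxiliary kernel is therefore invalid for every choice of $\lambda_n$. The proof of Theorem 1 shows that exponential noise with mean $\lambda_n=(nJ)^{-1/2}$ is valid.

For the standard exponential density there is an exact identity. Here $S(t)=1/(1+t^2)$, and exponential noise with mean $n^{-1/2}$ gives

$$E\,q_n(t)|\phi_n(t)|^2=\frac1{1+t^2/n}\cdot\frac{1+t^2/n}{1+t^2}=S(t).$$

By (1), $EM_n^*(h)=M_n(h)$ for all $n$, $h$ and $K$.

(ii) **Kinks.** The triangular and Laplace densities have $\beta(f)=3/2$. No unimodal noise works for the first, and no noise at all works for the second. The direct estimator (6), with $U$ as in Theorem 4(ii), is valid for both.

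(iii) **Gamma densities.** For shape $d>1/2$ we have $S(t)=(1+t^2)^{-d}$ and $\beta(f)=d-1/2$. Theorems 1 and 2 give the following.

| Shape | Validity of the smooth bootstrap |
|---|---|
| $1/2<d\le1$ | attainable with a given $K^0$ exactly when (4) holds with $\alpha=2d$ |
| $1<d<s+1/2$ | unattainable with any noise |
| $d\ge s+1/2$ | attainable with every $K^0$ satisfying Assumption C |

At $d=s+1/2$ validity is attainable although $\int(f^{(s)})^2=\infty$.

(iv) **Failure of all estimators.** By Pólya's criterion, $\{(1+|t|)^{1/2}\log(e+|t|)\}^{-1}$ is a characteristic function. Its density is square integrable and has $B(h)\asymp1/\log(1/h)$, so (5) fails. Hence no estimator of the MISE is weakly valid at all square integrable densities.

## 5 Proof of Theorems

We begin with seven lemmas. Lemmas 1–3 control the sampling error, and Lemmas 4–7 extract the consequences of validity. Assumptions A and B are in force, and $C$ denotes a constant that may change from line to line.

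The function $G$ is nonincreasing and $T^rG(T)$ is nondecreasing. Together with Fubini's theorem, this gives

$$G(V)\,\omega(V/T)\le G(T)\quad(V,T>0),\qquad G(T)=r\int_0^1u^{r-1}\tau(Tu)du.\tag{8}$$

In particular, $\tau(\eta T)\le G(\eta T)\le\eta^{-r}G(T)$ for $0<\eta\le1$. Also $nG(V)/V$ is at most $T_n/V$ when $V\ge T_n$, and at least $T_n/V$ when $V\le T_n$. Hence

$$nG(V)/V\asymp1\quad\text{implies}\quad V\asymp T_n.\tag{9}$$

**Lemma 1** *Let $g$ be a nonrandom integrable function on $(0,\infty)$ with $0\le g\le1$, and put $z=\|g\|_2/n$. Then*

$$E\Big|\int g\Big(|\phi_n|^2-S-\frac1n\Big)\Big|\le C\Big\{z+\Big(z\int gS\Big)^{1/2}\Big\},$$

*where $C$ depends only on $\|f\|_2$.*

***Proof of Lemma 1*** Work in the complex Hilbert space $L_2(g(t)dt)$, and put $\xi_j(t)=e^{itX_j}-\phi(t)$. The covariance operator $\Sigma$ of $\xi_1$ has kernel $\phi(t-y)-\phi(t)\overline{\phi(y)}$. Its Hilbert–Schmidt norm satisfies

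$$\|\Sigma\|_{HS}\le\Big\{\iint g(t)g(y)S(t-y)\,dt\,dy\Big\}^{1/2}+\int gS\le C\|g\|_2 .$$

Here we used $2g(t)g(y)\le g^2(t)+g^2(y)$ and $\int gS\le\int g|\phi|\le C\|g\|_2$.

The integral in the lemma equals

$$\frac2n\sum_j\operatorname{Re}\langle\xi_j,\phi\rangle+\frac2{n^2}\sum_{j<l}\operatorname{Re}\langle\xi_j,\xi_l\rangle+\frac1{n^2}\sum_j\int g(|\xi_j|^2-1).$$

Each of the first two sums has centred, uncorrelated terms. The second moment of the first part is at most $4n^{-1}\|\Sigma\|_{HS}\int gS$, and that of the second is at most $2n^{-2}\|\Sigma\|_{HS}^2$. Since $\big||\xi_j|^2-1\big|\le3|\phi|$, the third part is at most $Cz$ in absolute value. $\square$

**Lemma 2** *Let $g_n$ be as in Lemma 1, with $\|g_n\|_2=o(T_n)$. Put $Y_n(t)=\int_t^\infty g_n(|\phi_n|^2-S-1/n)$. For every $A\ge1$,*

$$\sup_{0\le t\le AT_n}\frac{|Y_n(t)|}{\tau(t)+m_n}\xrightarrow{P}0 .$$

***Proof of Lemma 2*** Fix $0<\eta<1$. Since $\tau(\eta T_n)\le\eta^{-r}m_n$, Lemma 1 gives $E|Y_n(t)|=o(m_n)$ uniformly in $t\ge\eta T_n$.

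Divide $[\eta T_n,AT_n]$ into intervals $[t_i,t_{i+1}]$, on each of which $S+1/n$ has integral at most $\eta m_n$. The number of intervals can be kept bounded in $n$. As $g_n|\phi_n|^2\ge0$,

$$Y_n(t_{i+1})-\eta m_n\le Y_n(t)\le Y_n(t_i)+\eta m_n\qquad(t_i\le t\le t_{i+1}).$$

Next put $R=\int_0^{\eta T_n}|\phi_n-\phi|^2$, so that $ER\le\eta m_n$. For $t<\eta T_n$, the Cauchy–Schwarz inequality gives

$$|Y_n(t)-Y_n(\eta T_n)|\le2\{\tau(t)R\}^{1/2}+R+\eta m_n .$$

The first term on the right is at most $\{\tau(t)+m_n\}(R/m_n)^{1/2}$. So the expectation of the supremum in the lemma is at most $\sqrt\eta+3\eta+o(1)$. Now let $\eta\to0$. $\square$

**Lemma 3** *Let $\mu_n$ be random finite positive measures on $(0,\infty)$, with tails $\tau_n(t)=\mu_n(t,\infty)$. Suppose that, for every $A\ge1$,*

$$\sup_{0\le t\le AT_n}\frac{|\tau_n(t)-\tau(t)|}{\tau(t)+m_n}\xrightarrow{P}0.\tag{10}$$

*Then $\pi^{-1}\int w(ht)\mu_n(dt)+\|K\|_2^2/(nh)$ is valid at $f$.*

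***Proof of Lemma 3*** For $t\ge AT_n$, monotonicity gives

$$|\tau_n(t)-\tau(t)|\le\max\{\tau_n(T_n),\tau(T_n)\}\le(1+o_P(1))\frac{t}{An}.$$

Since $A$ is arbitrary,

$$\delta_n:=\sup_{t\ge0}\frac{|\tau_n(t)-\tau(t)|}{\tau(t)+m_n+t/n}\xrightarrow{P}0 .$$

Put $\mu(dt)=S(t)dt$. Let $W$ be absolutely continuous, with $W(0)=0$ and $|W'(u)|\le Cu^{r-1}1\{u\le A\}$ for some $A\ge1$. By (8),

$$r\int_0^Au^{r-1}\tau(u/h)du=A^rG(A/h)\le A^rG(1/h).$$

Using (3), we obtain for all $h$ that

$$\Big|\int W(ht)\,d(\mu_n-\mu)\Big|=\Big|\int W'(u)(\tau_n-\tau)(u/h)du\Big|\le C_W\delta_nM_n(h).$$

This applies to $W=\omega$. Given $\eta>0$, it also applies to some $W$ with $|w-W|\le\eta\omega$. To find one, approximate $w/\omega$ uniformly by a Lipschitz function that is constant near $0$ and near $\infty$, and multiply by $\omega$. Since both measures are positive,

$$\Big|\int w(ht)\,d(\mu_n-\mu)\Big|\le C_W\delta_nM_n(h)+\eta\int\omega(ht)\,d(\mu_n+\mu)\le\{C\eta+o_P(1)\}M_n(h)$$

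uniformly in $h$, with $C$ independent of $\eta$. The lemma now follows from (2) and (3). $\square$

**Lemma 4** *Put $p(T)=\tau(T)/G(T)$. Then (I) holds if and only if $p(T)\to0$.*

***Proof of Lemma 4*** This is a classical fact about truncated moments (Feller (1971), Section VIII.9), and we include the short argument. The condition $p\to0$ means $T^r\tau(T)=o(L(T))$. It implies slow variation of the monotone function $L$, because $L(2T)-L(T)\le(2T)^r\tau(T)$.

Conversely, suppose $L(2T)\le(1+\epsilon)L(T)$ for large $T$, where $\epsilon<1$. Then

$$T^r\tau(T)\le\sum_{j\ge0}2^{-jr}\{L(2^{j+1}T)-L(2^jT)\}\le\epsilon L(T)\sum_{j\ge0}2^{-jr}2^j\le2\epsilon L(T).\qquad\square$$

**Lemma 5** *Let $\sigma$ be a finite signed measure on $(0,\infty)$ with $\int w(xu)\sigma(du)=0$ for all $x>0$. Then $\sigma=0$.*

***Proof of Lemma 5*** Put $D(y)=w(e^{y+1})-w(e^y)$. For $y\le0$, $|D(y)|\le Ce^{ry}$. Since $|1-w|\le C|\kappa|$ and $\kappa\in L_2$, we also have $\int_0^\infty D^2(y)e^ydy<\infty$. By the Cauchy–Schwarz inequality, $\int_{\mathbb R}e^{|y|/4}|D(y)|dy<\infty$.

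Thus $\phi_D$ is analytic in a strip around the real axis. Moreover $\phi_D(0)=w(\infty)-w(0)=1$, so its real zeros are isolated.

Let $\sigma'$ be the image of $\sigma$ under $u\mapsto-\log u$. The hypothesis gives $D*\sigma'=0$. So the Fourier transform of $\sigma'$ vanishes outside a discrete set, and by continuity everywhere. $\square$

For the next two lemmas, consider a smooth bootstrap in any one of the following situations.

* (N1) $k_n=\lambda_n^{-1}K^0(\cdot/\lambda_n)$, where $K^0$ satisfies Assumption C.
* (N2) $k_n$ is unimodal.
* (N3) $k_n$ is arbitrary, and $S(t)\asymp t^{-\alpha}$ as $t\to\infty$ for some $1<\alpha<r+1$.

Let $\Pi_T$ be the probability measure with density $\omega(u)TS(Tu)/G(T)$, regarded as a measure on the compact space $[0,\infty]$. A *limit spectrum* is a triple $(a,\nu,b)$, with $\nu$ a measure on $(0,\infty)$, such that

$$\Pi_{V_j}\Rightarrow a\delta_0+\omega\nu+b\delta_\infty\quad\text{for some }V_j\to\infty.\tag{11}$$

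Every sequence tending to infinity has a subsequence along which such a limit exists.

**Lemma 6** *Suppose $M_n^*$ is weakly valid at $f$, and one of (N1)–(N3) holds. Let $(a,\nu,b)$ be a limit spectrum.*

*(i) $\nu$ has a continuous density $\rho$, and $\rho(2u)\ge\rho(u)/4$ for all $u>0$.*

*(ii) Under (N1), $b=0$. If in addition $\rho\not\equiv0$, then for every $c>0$ there is $\ell_c\in(0,\infty)$ with*

$$c\rho(u)=\frac{q^0(\ell_cu)}{1-q^0(\ell_cu)}\quad\text{for all }u>0.$$

***Proof of Lemma 6*** *Step 1: rescaling.* Fix $c>0$, and let $V=V_j$ be as in (11). Take $n=n_j=\lceil cV/G(V)\rceil$, thinning the sequence so that $n_j$ is strictly increasing. Then $nG(V)/V\to c$, and $V\asymp T_n$ by (9). Put

$$S_j(u)=nS(Vu),\qquad \hat S_j(u)=n|\phi_n(Vu)|^2,\qquad Q_j(u)=q_n(Vu).$$

The measures $\omega S_j\,du$ converge weakly to $c$ times the limit in (11).

Let $g$ be continuous with compact support in $(0,\infty)$, and $0\le g\le1$. Lemma 1, applied to $g(\cdot/V)$, gives

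$$\int g(\hat S_j-S_j-1)\,du\xrightarrow{P}0,\tag{12}$$

the expected absolute value being $O(V^{-1/4})$.

By (1), for fixed $x>0$,

$$\frac{\pi n}{V}M_n(x/V)=\int w(xu)S_j(u)du+\int\kappa^2(xu)\{1-S_j(u)/n\}du,$$

and this is bounded in $j$. The same formula holds for $M_n^*$, with $Q_j\hat S_j$ in place of $S_j$. By dominated convergence,

$$E\int\kappa^2(xu)\frac{S_j(u)+\hat S_j(u)}{n}du\le\int\kappa^2(xu)\Big\{2S(Vu)+\frac1n\Big\}du\to0 .$$

Weak validity therefore implies

$$\int w(xu)(Q_j\hat S_j-S_j)\,du\xrightarrow{P}0\quad\text{for every }x>0.\tag{13}$$

*Step 2: fixing a sample point.* Pass to a subsequence along which (12) and (13) hold almost surely, for all rational $x$ and for a countable family of functions $g$ that determines vague convergence. The variables

$$R_j=n\int_0^1|(\phi_n-\phi)(Vu)|^2du,\qquad R_j'=\int_1^\infty u^{-1-\delta/2}\hat S_j(u)du$$

have bounded expectations. Here $\delta$ comes from Assumption C under (N1), and $\delta=1$ otherwise. By Fatou's lemma, $\liminf(R_j+R_j')<\infty$ almost surely.

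Fix a sample point with all these properties, and a further subsequence along which $R_j+R_j'$ is bounded. The rest of the argument is deterministic, so any dependence of $Q_j$ on the data is immaterial. By (12), $\hat S_j\,du\to c\nu+du$ vaguely on $(0,\infty)$. By (13) with $x=1$, $\int\omega Q_j\hat S_j$ is bounded.

*Step 3: compactness.* We show that a subsequence of $Q_j$ converges locally uniformly on $(0,\infty)$.

Under (N1), the functions $y\mapsto Q_j(e^y)$ are translates of the uniformly continuous function $q^0(e^y)$. The Arzelà–Ascoli theorem applies.

Under (N2), Khinchin's representation of unimodal laws (Feller (1971), Section V.9) gives $Q_j(u)=|u^{-1}\int_0^u\chi_j|^2$ for some characteristic function $\chi_j$. Hence $|uQ_j'(u)|\le4$, and the same theorem applies.

Under (N3) we have $n\asymp V^\alpha$. So $S_j(u)\le Cu^{-\alpha}$ for all $u$, and $S_j(u)\ge u^{-\alpha}/C$ for $u\ge C/V$. For rational $x\ge1$, (13) and the Cauchy–Schwarz inequality give

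$$\begin{aligned}\int w(xu)(1-Q_j)S_j&=\int w(xu)Q_j(\hat S_j-S_j)+o(1)\\&\le C\int_1^\infty Q_j\hat S_j+CR_j+C\Big\{R_j\int w(xu)S_j\Big\}^{1/2}+o(1)\\&\le Cx^{(\alpha-1)/2}+o(1),\end{aligned}$$

with $C$ independent of $x$. Restricting the integral on the left to $[1/x,2/x]$, we get

$$\limsup_j\,x\int_{1/x}^{2/x}(1-Q_j)\le Cx^{-(\alpha-1)/2}.$$

Now $Q_j$ is the characteristic function of a symmetric law, and $x\int_{1/x}^{2/x}(1-\cos uz)du\ge1/2$ when $|z|\ge4x$. These laws are therefore tight, which proves the claim.

Let $Q$ be the limit. It is continuous, takes values in $[0,1]$, and inherits the following inequalities for real characteristic functions:

$$1-Q(2u)\le4\{1-Q(u)\},\qquad|Q(u+v)-Q(u)|^2\le2\{1-Q(v)\}.\tag{14}$$

*Step 4: the limiting equation.* Along a further subsequence,

$$\omega Q_j\hat S_j\,du\Rightarrow a^*\delta_0+\omega Q\,(c\nu+du)+b^*\delta_\infty\quad\text{on }[0,\infty].$$

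The limit is finite and $Q\le1$, so $Q$ is integrable. Put $\sigma=Q\,du-c(1-Q)\nu$, so that $\int\omega\,d|\sigma|<\infty$. The function $w(xu)/\omega(u)$ is continuous on $[0,\infty]$. Hence (13) yields

$$(a^*-ca)c_Kx^r+(b^*-cb)+\int w(xu)\sigma(du)=0$$

for rational $x$, and by continuity for all $x>0$.

Letting $x\to0$ gives $b^*=cb$. Dividing by $x^r$ and letting $x\to\infty$ gives $a^*=ca$. Both steps use dominated convergence, with a multiple of $\omega$ as the dominating function. Therefore

$$c\int w(xu)\{1-Q(u)\}\nu(du)=\int w(xu)Q(u)du\quad\text{for all }x>0.$$

The right side is bounded in $x$. Letting $x\to\infty$ and using Fatou's lemma, we see that $(1-Q)\nu$ is finite. Lemma 5 now gives $\sigma=0$.

If $Q(v)=1$ for some $v>0$, then (14) makes $Q$ periodic and nonzero, contradicting integrability. Thus $Q<1$, and $\nu$ has a continuous density $\rho$ given by

$$c\rho=\frac{Q}{1-Q}.\tag{15}$$

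The function $\rho$ does not depend on $c$. By (14) and (15), $1+c\rho(u)\le4\{1+c\rho(2u)\}$. Since $c$ can be arbitrarily large, (i) follows.

*Step 5: a fixed auxiliary kernel.* Under (N1), $Q_j(u)=q^0(\lambda_nVu)$. We may assume that $\lambda_nV\to\ell_c\in[0,\infty]$. The value $0$ would give $Q\equiv1$, which has been excluded. So $\lambda_nV$ is bounded away from zero, and Assumption C gives

$$\int_A^\infty Q_j\hat S_j\le CA^{-\delta/2}R_j'\qquad(A\ge1).$$

Hence $b^*=0$, and so $b=0$. If $\ell_c=\infty$, then $Q\equiv0$ and $\rho\equiv0$. Otherwise $Q=q^0(\ell_c\,\cdot)$, and (15) gives (ii). $\square$

**Lemma 7** *Under the hypotheses of Lemma 6, either (I) holds, or*

$$\liminf_{T\to\infty}p(T)>0\quad\text{and}\quad\liminf_{T\to\infty}\frac{\tau(2T)}{\tau(T)}\ge\frac12 .$$

***Proof of Lemma 7*** Along any sequence satisfying (11), and for $x\ge1$,

$$\frac{\tau(xV_j)}{G(V_j)}=\Pi_{V_j}[x,\infty]\to b+\int_x^\infty\rho .\tag{16}$$

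Lemma 6(i) gives $\int_2^\infty\rho\ge\frac12\int_1^\infty\rho$. Since this holds for every limit spectrum,

$$\tau(2T)\ge\tfrac12\tau(T)-o(G(T)).\tag{17}$$

Suppose (I) fails. By Lemma 4, $\limsup p>\epsilon$ for some $\epsilon\in(0,1/8]$. We have $G(2T)\le2^{-r}G(T)+\tau(T)$ and $r\ge4$. So (17) gives

$$p(2T)\ge\frac{p(T)/2}{1/16+p(T)}-o(1).$$

The fraction is at least $8\epsilon/3$ when $p(T)\ge\epsilon$. Thus, for large $T$, $p(T)\ge\epsilon$ implies $p(2T)\ge\epsilon$. Consequently there is a $V$ with $p(2^iV)\ge\epsilon$ for all $i\ge0$.

By (8), $p(T)\ge2^{-r}p(T')$ whenever $T\le T'\le2T$. Hence $\liminf p>0$. Dividing (17) by $\tau(T)$ completes the proof. $\square$

***Proof of Theorem 1*** Clearly (a) implies (b).

*(b) implies (c).* Suppose (I) fails. By Lemmas 6 and 7 and (16), every limit spectrum has $b=0$ and $\int_1^\infty\rho>0$.

Put $\rho^0=q^0/(1-q^0)$. This function is continuous on $(0,\infty)$, tends to $\infty$ at $0$, and tends to $0$ at $\infty$. Fix one limit spectrum and put $\Lambda(c)=\ell_c/\ell_1$. Lemma 6(ii) gives

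$$\rho^0(\Lambda(c)u)=c\,\rho^0(u)\qquad(c,u>0).\tag{18}$$

Because of its limits at $0$ and $\infty$, $\rho^0$ is not invariant under any nontrivial dilation. So (18) determines $\Lambda(c)$ uniquely, and $\Lambda(cc')=\Lambda(c)\Lambda(c')$. Iterating (18) at a point where $\rho^0>0$ shows that $\Lambda(c)<1$ for $c>1$. Thus $\Lambda$ is multiplicative and strictly decreasing, so $\Lambda(c)=c^{-1/\alpha}$ for some $\alpha>0$.

It follows that $\rho^0(u)=\rho^0(1)u^{-\alpha}$, which is (4). Integrability of $q^0$ gives $\alpha>1$, and Lemma 6(i) gives $\alpha\le2$.

The exponent $\alpha$ is determined by $K^0$. Hence, by Lemma 6(ii), every limit spectrum has $\rho$ equal to a positive multiple of $u^{-\alpha}$. By (16), $\tau(xT)/\tau(T)\to x^{1-\alpha}$ for every $x\ge1$. This is (II).

*(c) implies (a).* We shall choose nonrandom $\lambda_n$ with $1/\lambda_n=O(T_n)$. Then $q_n(t)=q^0(\lambda_nt)$ satisfies $\|q_n\|_2^2\le\int q_n=O(T_n)$. Put $\tau_n(t)=\int_t^\infty q_n|\phi_n|^2$. Taking $g_n=q_n$ in Lemma 2, we have

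$$\tau_n-\tau=Y_n+d_n,\qquad d_n(t)=\int_t^\infty\Big\{\frac{q_n}{n}-(1-q_n)S\Big\}.$$

It is enough to arrange that

$$\sup_{t\ge0}\frac{|d_n(t)|}{\tau(t)+m_n}\to0.\tag{19}$$

Indeed, (10) then follows from Lemma 2. In particular $\|f_n^*\|_2^2=\tau_n(0)/\pi=O_P(1)$. Lemma 3, together with (2) applied to $f_n^*$, gives validity.

Suppose (I) holds. For fixed $\ell\ge1$, Lemma 4 gives

$$\tau(T_n/\ell^2)\le\ell^{2r}p(T_n/\ell^2)m_n=o(m_n).$$

Choose $\ell_n\to\infty$ so slowly that $\tau(T_n/\ell_n^2)=o(m_n)$, and put $\lambda_n=\ell_n/T_n$. Splitting the integral of $(1-q_n)S$ at $T_n/\ell_n^2$ gives

$$|d_n(t)|\le\frac{m_n}{\ell_n}\int q^0+\tau(t)\sup_{0\le u\le1/\ell_n}\{1-q^0(u)\}+\tau(T_n/\ell_n^2).$$

This proves (19).

Suppose (II) holds, and put $\theta=\alpha-1$. Karamata's theorem (Feller (1971), Section VIII.9) gives $\int_0^Tt^{r-1}\tau(t)dt\sim T^r\tau(T)/(r-\theta)$. By (8), it follows that $\tau(T_nu)/m_n\to(1-\theta/r)u^{-\theta}$. So, for each $\eta>0$,

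$$nS(T_nu)\,du\Rightarrow c_0u^{-\alpha}du\quad\text{on }[\eta,\infty),\qquad c_0=\theta(1-\theta/r).$$

Take any $\lambda_n\sim(\gamma c_0)^{-1/\alpha}/T_n$. Then $q_n(T_nu)$ converges, uniformly and in $L_1$, to $Q(u)=1/(1+u^\alpha/c_0)$. Since $Q=(1-Q)c_0u^{-\alpha}$,

$$\frac{d_n(T_nu)}{m_n}=\int_u^\infty q_n(T_nv)dv-\int_u^\infty\{1-q_n(T_nv)\}\,nS(T_nv)dv\to0 .$$

The convergence is uniform in $u\ge\eta$, because both integrals are monotone in $u$ and have a continuous limit that vanishes at infinity. For $t<\eta T_n$,

$$|d_n(t)-d_n(\eta T_n)|\le\eta m_n+C\eta^\alpha\tau(t).$$

Letting $\eta\to0$ proves (19). When $\tau(T)\sim J/T$ and $\gamma=1$, we have $T_n^2\sim nJ/c_0$. The choice above is then $\lambda_n\sim(nJ)^{-1/2}$, as stated in Section 4.

*Mean square convergence.* In both cases, (1) and (3) give

$$\sup_h\frac{M_n^*(h)}{M_n(h)}\le C+\frac{C}{m_n}\int q_n|\phi_n-\phi|^2 .$$

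We have $E|\phi_n(t)-\phi(t)|^8\le Cn^{-4}$ uniformly in $t$, and $\int q_n=O(T_n)$. By Minkowski's inequality, the right side has a bounded fourth moment. The last assertion follows by uniform integrability. $\square$

***Proof of Theorem 2*** The alternative in (i) is Lemma 7 under (N2). If (I) holds, Lemma 4 gives $\tau(T)=O(T^{-r+\epsilon})$ for every $\epsilon>0$, so $\beta(f)\ge s$. In the other case, $\tau(T)\ge T^{-1-\epsilon}$ for every $\epsilon>0$ and all large $T$, so $\beta(f)\le1/2$. This proves (i).

In (ii), Lemma 7 applies under (N3) and gives the same alternative. But $\beta(f)=(\alpha-1)/2$ lies in $(1/2,s)$. $\square$

Theorem 4 is used in the proof of Theorem 3, so we prove it first.

***Proof of Theorem 4*** (i) We first locate $\hat T$. Throughout, $T$ is a power of $2$. Put $G_U(T)=G(T)-\tau(U(T))$. This is positive, so by (7) there is $c_1>0$ with $G_U(T)\ge c_1G(T)$ for all such $T\ge1$. Lemma 1 gives

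$$E|\hat G(T)-G_U(T)|\le C\{z+(zG(T))^{1/2}\},\qquad z=\frac{\sqrt{U(T)}}{n}\le\frac{CT}{n}.\tag{20}$$

Let $\eta\le c_1/2$. For $T\le\eta T_n$ we have $T/n\le(T/T_n)G(T)$. By (20) and Markov's inequality,

$$P\{\hat G(T)\le T/n\}\le C(T/T_n)^{1/2}.$$

Summing over $T$, and using $T_n=o(n)$, gives $P(\hat T\le\eta T_n)\le C\sqrt\eta$ for large $n$.

For the value $T\in[2T_n,4T_n)$, we have $G_U(T)\le m_n\le T/(2n)$, and the bound (20) is $o(m_n)$. So $P(\hat T<4T_n)\to1$.

Thus, with probability as close to one as desired, $\hat T$ equals one of a bounded number of nonrandom values $T\asymp T_n$. Consider one such sequence of values, and let $g_n$ be the indicator of $[0,U(T)]$. Then $\|g_n\|_2=o(T_n)$. On the event $\hat T=T$,

$$|\tilde\tau(t)-\tau(t)|\le|Y_n(t)|+\tau(U(T)),$$

and $\tau(U(T))=o(m_n)$ by (7) and (8). Lemma 2 shows that $\tilde\tau$ satisfies (10).

Suppose that $\tilde\tau$ lies between $(1-\epsilon)\tau-\epsilon m_n$ and $(1+\epsilon)\tau+\epsilon m_n$ on $[0,AT_n]$, where $\epsilon<1$. Then so does $\hat\tau$, because the lower bound is nonincreasing and the upper bound is positive. Hence $\hat\tau$ satisfies (10), and Lemma 3 applies.

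(ii) Condition (7) holds under (I) by Lemma 4, and under (II) by regular variation. So $\hat M_n$ is valid. By Theorem 1, there are $\alpha$ and $\lambda_n$ for which $M_n^*(\cdot\,;\alpha,\lambda_n)$ is valid. Therefore $\Delta_n(\alpha,\lambda_n)\xrightarrow{P}0$.

The function $1/\{1+(\lambda t)^\alpha\}$ depends continuously on $(\alpha,\lambda)$ in $L_1(dt)$. By (1), $\Delta_n$ is continuous whenever $\inf_h\hat M_n(h)>0$, an event whose probability tends to one. On this event, restricting to rational pairs does not change the infimum of $\Delta_n$. So $\Delta_n(\hat\alpha,\hat\lambda)\xrightarrow{P}0$, and the result follows from the validity of $\hat M_n$. $\square$

***Proof of Theorem 3*** Let $G_0$ be the function $G$ of $f_0$. Condition (5) says that $G_0(T^2)=o(G_0(T))$.

(i) Put

$$\epsilon(T)=\max\Big\{\frac1T,\Big(\frac{G_0(T^2)}{G_0(T)}\Big)^{1/(2r)}\Big\},\qquad U(T)=\epsilon(T)T^2 .$$

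Then $T\le U(T)=o(T^2)$. By (8),

$$G_0(U(T))\le\epsilon(T)^{-r}G_0(T^2)\le\epsilon(T)^rG_0(T).$$

So (7) holds whenever $G\asymp G_0$ at infinity, and Theorem 4(i) applies.

(ii) We use random sign perturbations as in Bickel and Ritov (1988), superposed over widely separated scales as in Ritov and Bickel (1990).

*Step 1: a family of densities.* Since (5) fails, (8) provides integers $V_j\to\infty$ and $c_2>0$ with $G_0(N_j)\ge c_2G_0(V_j)$, where $N_j=V_j^2$. It follows that $N_j^rG_0(N_j)\ge c_2V_j^rG_0(1)\to\infty$.

Fix a smooth function $\chi$ with compact support in $(0,1)$, $\int\chi=0$ and $\int\chi^2=1$. Thin the sequence so that

$$G_0(N_{j+1})\le\tfrac14G_0(N_j),\quad N_{j+1}^rG_0(N_{j+1})\ge4N_j^rG_0(N_j),\quad\|\chi\|_\infty\sum_jG_0(V_j)^{1/2}\le\tfrac1{10}.\tag{21}$$

Let $\zeta_j$ be uniform on $\{0,1\}$ and $\sigma_{ji}$ uniform on $\{-1,1\}$, all independent. Let $g_0$ be the standard normal density. For $0<\eta<1$, put

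$$\psi_j(x)=\eta\,G_0(V_j)^{1/2}\sum_{i=0}^{N_j-1}\sigma_{ji}\chi(N_jx-i),\qquad f=(1-\eta)f_0+\eta g_0+\sum_j\zeta_j\psi_j .$$

Since $g_0\ge1/5$ on $[0,1]$, every such $f$ is a density with $f\ge\eta/10$ on $[0,1]$. The norms $\|f\|_2$ are uniformly bounded.

Consider the norms defined by $\|g\|_{(T)}^2=\int\omega(t/T)|\phi_g(t)|^2dt$. For real $g$, this quantity is at most $\pi\min\{\|g\|_2^2,\,T^{-r}\|g^{(s)}\|_2^2\}$. Hence

$$\|g_0\|_{(T)}^2\le C\omega(1/T)\le CG_0(T),\qquad\|\psi_j\|_{(T)}^2\le C\eta^2G_0(N_j)\,\omega(N_j/T).$$

By (8), each term $G_0(N_j)\omega(N_j/T)$ is at most $G_0(T)$. By (21), these terms increase geometrically while $N_j<T$ and decrease geometrically once $N_j\ge T$. Summing their square roots gives $\|f-f_0\|_{(T)}\le C\eta\,G_0(T)^{1/2}$ for all $T$.

The formula $\pi B_g(h)=\int w(ht)|\phi_g(t)|^2dt$ extends $B_g(h)^{1/2}$ to a Hilbert norm on signed functions. This norm is equivalent to $\|g\|_{(1/h)}$ uniformly in $h$. We can therefore fix $\eta$ so small that every $f$ in the family satisfies $\sup_h|B_f(h)/B_{f_0}(h)-1|\le\min(\epsilon,1/2)$.

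*Step 2: a likelihood ratio bound.* Fix a large $j$. Write $V=V_j$, $N=N_j$, $\psi=\psi_j$, $n=n_j=\lceil V/G_0(V)\rceil$ and $h=1/V$. By (9), $V\asymp T_n$ for every density in the family.

Condition on the variables at all levels other than $j$. Let $g$ be the density obtained when $\zeta_j=0$. Let $P_0$ be the law of the sample under $g$, and let $P_1$ be its law under $g+\psi$, averaged over the signs. Put

$$a_i=\eta^2G_0(V)\int\frac{\chi^2(Nx-i)}{g(x)}dx\le\frac{10\eta\,G_0(V)}{N}.$$

With two independent sets of signs $\sigma_i$ and $\sigma_i'$,

$$E_0\Big(\frac{dP_1}{dP_0}\Big)^2=E\Big(1+\sum_i\sigma_i\sigma_i'a_i\Big)^n\le\prod_i\cosh(na_i)\le\exp\Big\{\frac{50\eta^2n^2G_0(V)^2}{N}\Big\}\le e^{200\eta^2}.$$

The last step uses $nG_0(V)\le2V$ and $N=V^2$. Thus $P_1(F)\le CP_0(F)^{1/2}$ for every event $F$.

*Step 3: separation.* We have $\|\psi\|_2^2=\eta^2G_0(V)$. The compactly supported antiderivative of $\psi$ has $L_2$ norm at most $C\|\psi\|_2/N$. So

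$$\int_0^V|\phi_\psi|^2\le CV^2N^{-2}\|\psi\|_2^2=o(\|\psi\|_2^2),$$

and hence $B_\psi(h)\ge\eta^2G_0(V)/C$.

The cross term in $B_{g+\psi}(h)$ changes sign when all the signs are reversed. Therefore $B_{g+\psi}(h)\ge B_g(h)+B_\psi(h)$ for at least half of the sign patterns. Also $M_n(h;g)\asymp G_0(V)$ and $1/n=o(G_0(V))$. By (2), there is $\delta\in(0,1)$, independent of $j$ and $g$, such that for these patterns

$$(1-\delta)M_n(h;g+\psi)>(1+\delta)M_n(h;g).$$

*Step 4: conclusion.* Take any estimator $\hat M_n$. Let $e_0$ and $e_1$ be the conditional probabilities that $|\hat M_n(h)/M_n(h;f)-1|>\delta$, given $\zeta_j=0$ and $\zeta_j=1$ respectively. The event $F=\{\hat M_n(h)>(1+\delta)M_n(h;g)\}$ has $P_0(F)\le e_0$ and $P_1(F)\ge1/2-e_1$. Step 2 gives

$$\tfrac12-e_1\le Ce_0^{1/2}.$$

So $e_0+e_1$ is bounded below by a positive constant, independent of $j$ and $g$.

Averaged over the random density $f$, the probability of a relative error greater than $\delta$ at $(n_j,1/V_j)$ therefore stays bounded away from zero. If $\hat M_n$ were weakly valid at every member of the family, this average would tend to zero by dominated convergence. This contradiction proves (ii). $\square$
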